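# Prior-free Procurement Auctions that Compete with the Optimal Nonlinear Tariff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer procures a good from $n$ sellers with private cost functions and resells it along a known concave revenue curve. We ask how well a truthful prior-free auction can compete with the most profitable anonymous nonlinear tariff. This benchmark is capped at twice its value without the most important seller. We bound the answer from both sides by a combinatorial *width* $w(\gamma)$ of the domain of cost functions. A single auction is $O(1+\int_0^1\ln w(\gamma)\,d\gamma)$-competitive on every domain. For linear revenue and domains closed under scaling, no truthful auction has ratio below $\sup_\gamma\gamma(\ln w(\gamma)-1)$.

A sharper form of the upper bound determines the optimal ratio, in the worst case over concave revenue curves, in three scenarios. It is (1) constant for volume discounts with a common capacity, (2) $(1+o(1))\ln\ln\rho$ for private unit costs and private capacities that differ by a factor of at most $\rho$, and (3) $(1+o(1))\ln k$ for volume discounts with $k$ possible private capacities. In the second scenario, with a divisible good and finitely supported i.i.d. priors without a dominant seller, the worst-case loss from not knowing the prior is a factor $\Theta(\log\log\rho)$. We make no claim about running time.

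## 1 Introduction

A wholesaler, a dairy cooperative or a broker of computing capacity buys from many suppliers and resells what it has bought. Such an intermediary seldom quotes a single price per unit. Its suppliers differ in size and in economies of scale, so it quotes a *tariff*, in which the payment depends on the volume in an arbitrary way. The optimal Bayesian auction for capacitated sellers also offers different terms to sellers of different sizes [17].

Choosing a good tariff requires knowledge of the sellers' costs. A prior-free auction must obtain that knowledge from the bids, and the terms offered to a seller cannot depend on her own bid. For a single price this restriction costs a constant factor. A tariff can have more parameters than there are sellers, so it is unclear whether an auction can compete with it at all. In this paper we measure the loss for sellers with arbitrary multi-dimensional types, against a benchmark that discounts inputs dominated by one seller.

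## 2 Prior Art and Contributions

Myerson [21] characterized optimal auctions for a known prior. Iyengar and Kumar [17] studied optimal procurement when both unit costs and capacities are private. Our starting point is the work of Ray, Mandal and Narahari [22], who introduced the prior-free version of that problem. Their benchmark is the best single price. With private capacities, they give a guarantee of $4q_{\max}/q_{\min}$ for linear revenue. They leave open the case of concave revenue and the case of volume discounts.

### 2.1 Related Work and Research Gaps

Competitive analysis of auctions began with digital goods [12], where the optimal ratio against a single price is about $2.42$ [7]. Envy-free pricing and envy-free benchmarks were developed in [13, 16]. A constant ratio is also known against prices that are monotone in a public order of single-parameter bidders [4].

For multi-dimensional types, the closest work is that of Balcan, Blum, Hartline and Mansour [1]. They show that random sampling is nearly optimal when the optimal profit is large compared with the largest payment times the complexity of the pricing class. Learning guarantees for nonlinear prices appear in [2], and fat-shattering bounds for selling to patient buyers appear in [19]. These results concern large markets with bounded values, and do not determine competitive ratios.

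Chawla, Rezvan, Teng and Tzamos [5] show that, for a known prior, the width of a partial order on items controls the performance and computability of item pricing. Our width extends that parameter. It also resembles the gap sequences of Hart and Nisan [15].

Recent work on procurement treats one seller with an unknown cost function [3], submodular welfare [9], and budget constraints [10]. We know of no earlier tight bound on the prior-free competitive ratio against nonlinear tariffs.

Our auction uses several known devices: random sampling [12], VCG with a random reserve or fee [13, 18], consensus estimates with cross-checking [11, 14], and benchmark decomposition [8]. The relation between payments and utilities under scaled prices is used in [6]. Our lower bounds use equal-revenue distributions, as in [12].

### 2.2 Contributions

First, we define the width of a domain and bound the competitive ratio in terms of it, from below (Theorem 1) and from above (Theorem 2). The upper bound needs no bound on costs and is independent of the number of sellers. The main idea is to learn the sellers' *utilities* under a tariff in place of their payments. A seller's utility is a maximum over the entries of the tariff. Because of this, the width controls the complexity of the utility functions, however many entries there are.

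Second, we treat both settings left open in [22], with tariffs as the benchmark (Theorems 3 and 5). In the table, the upper bounds hold for every concave revenue curve and the lower bounds hold for linear revenue.

| Sellers | Optimal competitive ratio |
|---|---|
| Volume discounts, one common capacity | $\Theta(1)$ |
| Private unit cost and capacity, $q_{\max}/q_{\min}=\rho$ | $(1+o(1))\ln\ln\rho$ |
| Arbitrary convex costs on $Q$ units | $(1+o(1))\ln\ln Q$ |
| Volume discounts, $k$ possible private capacities | $(1+o(1))\ln k$ |

Third, we compare our auction with the optimal Bayesian mechanism for capacitated sellers of a divisible good. For finitely supported i.i.d. priors without a dominant seller, it loses a factor $O(\log\log\rho)$, and no truthful auction does asymptotically better (Theorem 4). The general theorems also apply to selling digital goods (Corollary 1).

## 3 Sellers with Arbitrary Cost Functions

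### 3.1 Procurement Auction

There are $n\ge2$ sellers and a set $O$ of *contracts*. Contract $o$ delivers a quantity $x(o)\ge0$. Each seller receives at most one contract, and the same contract can go to several sellers. The null contract has quantity and cost $0$.

The private type of seller $i$ is a cost function $c_i:O\to(-\infty,\infty]$ from a *domain* $\mathcal C$. An infinite cost marks a contract she cannot fulfil. We assume that $O$ is a compact metric space and that $x$ and all costs are continuous, the latter as maps into the extended line. This ensures that the maxima below are attained, and it is automatic for finite $O$.

If seller $i$ receives contract $o_i$ and payment $P_i$, her utility is $P_i-c_i(o_i)$. The buyer's profit is
$$R\Big(\sum_i x(o_i)\Big)-\sum_iP_i .$$
The revenue curve $R:[0,\infty)\to\mathbb R$ is known, continuous and concave, with $R(0)=0$. In particular, $R$ is subadditive. The *stand-alone surplus* of seller $i$ is
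$$s_i=\max\{0,\ \max_o (R(x(o))-c_i(o))\}.$$

The word *truthful* includes individual rationality (IR). Our auctions are dominant-strategy truthful and IR for every outcome of their coins. Our lower bounds hold even when these properties are required only in expectation over the coins.

### 3.2 Prior-Free Benchmarks

An outcome $(o_i,P_i)_{i\in S}$ on a set $S$ of sellers is *envy-free* if
$$P_i-c_i(o_i)\ \ge\ \max\{0,\ P_j-c_i(o_j)\}\qquad\text{for all }i,j\in S.$$
Let $\mathrm{EF}(A)$ be the largest profit of an envy-free outcome on a subset of $A$. This is the profit of an omniscient buyer who announces one tariff to the sellers in $A$ and accepts any subset of their responses.

**Lemma 1.** *$\mathrm{EF}$ is monotone and subadditive, and $\mathrm{EF}(\{i\})=s_i$. In an optimal outcome with total quantity $X>0$, every served seller has $P_i\le x(o_i)R(X)/X$.*

*Proof.* Restrictions of envy-free outcomes are envy-free and $R$ is subadditive, which gives subadditivity. Monotonicity and the value on singletons are immediate. Finally, $R(y)\ge yR(X)/X$ for $y\le X$, so dropping a seller who violates the inequality would increase the profit. ∎

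No truthful auction can compete with profit that comes from a single seller [12, 22]. We therefore use the benchmark
$$\mathrm{EF}^{(2)}=\min\Big\{\mathrm{EF}([n]),\ 2\min_i\mathrm{EF}([n]\setminus\{i\})\Big\}.$$
It equals the full optimum unless removing one seller destroys more than half of that optimum. An auction is *$\beta$-competitive* if its expected profit is at least $\mathrm{EF}^{(2)}/\beta$ on every input.

With unit capacities, $\mathrm{EF}$ is the single-price optimum $\mathcal F$ of [22], and $\mathrm{EF}^{(2)}\ge\mathcal F^{(2)}$. Section 4.1 compares the benchmarks for general capacities.

**Width.** Fix a resale price $\lambda\in\mathbb R$ and a quantity cap $z\in(0,\infty]$. Let $O_z=\{o:x(o)\le z\}$. For a type $c_i$, write
$$t_i(o)=\lambda x(o)-c_i(o),\qquad h_i=\max\{0,\ \max_{o\in O_z}t_i(o)\}. \tag{1}$$

**Definition 1.** Let $0<\gamma\le1$. Pairs $(c_1,o_1),\dots,(c_d,o_d)\in\mathcal C\times O_z$ are *$\gamma$-separated* if, for every $i$, we have $h_i>0$ and
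$$t_i(o_i)\ \ge\ \gamma h_i+\max\{0,\ \max_{j\ne i}t_i(o_j)\}.$$
The *width* $w(\gamma)$ is the supremum of such $d$ over all $(\lambda,z)$, taken to be at least $1$. When $R(y)=ry$ is linear, only $(\lambda,z)=(r,\infty)$ is allowed.

Thus the width counts types that each have their own clear favourite within a common list of contracts. It is non-increasing in $\gamma$. We first show that a large width is an obstacle.

**Theorem 1.** *Let $R(y)=ry$. Suppose that $\mathcal C$ is closed under scaling, meaning that $c\in\mathcal C$ implies $(1-a)rx+ac\in\mathcal C$ for $0<a\le1$. For every $\gamma$ and every integer $d$ with $2\le d\le w(\gamma)$, every truthful auction for $d$ sellers has competitive ratio at least $\gamma(\ln d-1)$.*

*Proof.* Take $d$ pairs that are $\gamma$-separated. Draw $v_1,\dots,v_d\in\{1,\dots,d\}$ independently with $\Pr[v_i\ge k]=1/k$. Give seller $i$ the scaled type whose surplus function is $\varepsilon v_it_i/h_i$, where $\varepsilon=\min_ih_i/d$. We measure money in units of $\varepsilon$.

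Give $o_i$ to seller $i$ at the payment that leaves the buyer a profit of $\gamma v_i$. By separation, this outcome is envy-free. Hence $\mathrm{EF}^{(2)}\ge\gamma(\sum_iv_i-d)$, which has expectation at least $\gamma d(\ln d-1)$.

Now fix a truthful auction, a seller $i$ and the other types. When $v_i=k$, let $U_k$ be her expected utility, and let $y_k\le1$ be the expectation of $t_i(o)/h_i$ over her contract $o$. The buyer's expected profit from her is $ky_k-U_k$. Truthfulness gives $U_1\ge0$ and $U_{k+1}\ge U_k+y_k$. On average over $v_i$, this profit is therefore at most
$$\sum_{k=1}^d y_k\big(k\Pr[v_i=k]-\Pr[v_i>k]\big)=y_d\le1 .$$
So the auction earns at most $d$ in expectation. ∎

Our main result is an upper bound in terms of the same parameter. All constants hidden by $O(\cdot)$ are absolute.

**Theorem 2.** *Let $R$ be any concave revenue curve.*

*(a) There is a truthful auction, depending only on the contracts and on $R$, that is $O\big(1+\int_0^1\ln w(\gamma)\,d\gamma\big)$-competitive on every domain.*

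*(b) If $d\ge16$ and $w(\gamma)\le d/\gamma$ for all $\gamma$, there is a truthful auction with competitive ratio $\ln d+O(\ln\ln d)$.*

*Neither auction ever makes a loss.*

### 3.3 Tariff Learning Procurement Auction (TLPA)

**Linearizing the revenue.** Given a profit target $G>0$, put
$$\lambda=\sup_{y>0}\frac{R(y)-G}{y},\qquad g(y)=R(y)-\lambda y .$$
The number $\lambda$ is finite, and $g\le G$. If $g\ge0$ everywhere, put $Y=\infty$.

Otherwise, concavity implies that $g(y)/y$ is negative and bounded away from $0$ for large $y$. The supremum is then attained, so $g(y_0)=G$ for some $y_0$. Let $Y>y_0$ be the point at which $g(Y)=G/2$. By concavity,
$$g\ge0\text{ on }[0,Y],\qquad g\ge G/4\text{ on }[Y/2,Y],\qquad g\le0\text{ on }[2Y,\infty). \tag{2}$$
The last inequality holds because the slope of $g$ beyond $Y$ is at most $-G/(2Y)$.

Call a contract *small* if $x(o)\le Y/2$, and *large* otherwise. Define $t_i$ and $h_i$ by (1) with $z=Y/2$. Since $g\ge0$ on small quantities, $h_i\le s_i$. For $R(y)=ry$, the construction gives $(\lambda,z)=(r,\infty)$.

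**Menus.** A *menu* $p$ is a compact set of pairs $(o,\pi)$, where $o$ is small and $\pi\ge0$ is the buyer's *margin*. A seller who chooses $(o,\pi)$ is paid $\lambda x(o)-\pi$ and has utility $t_i(o)-\pi$. She may also decline.

Let $u_i(p)\in[0,h_i]$ be her best utility. Let $m_i(p)$ be the margin of her choice, with ties broken towards larger margins. For a set $A$ of sellers, write $m_A(p)=\sum_{i\in A}m_i(p)$.

To *post* $p$ to $A$, let the sellers in $A$ choose in index order, and stop as soon as the total quantity exceeds $Y/2$. The total never exceeds $Y$. By (2), the profit is at least
$$\min\{G/4,\ m_A(p)\}. \tag{3}$$

**The component auctions.** Fix a power of two $N\ge256$. Put
$$L=\ln(N\ln N),\qquad \Theta=\{2^{-k}:\ k=0,1,2,\dots,\ \ 2^{-k}\ge1/(64\ln N)\}.$$
Ties between sellers are broken by index. There are four kinds of component auction, three of which have a parameter $\theta\in\Theta$.

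*Reserve auction $\mathrm{RES}_\theta$.* Let $\tau_i=\max\{\max_{j\ne i}s_j,\ \theta\,\mathrm{EF}([n]\setminus\{i\})\}$. Consider the seller $i$ with the largest $s_i$. If $s_i\ge\tau_i$ and $s_i>0$, give her a contract $o$ attaining $s_i$ and pay her $R(x(o))-\tau_i$.

*Fee auction $\mathrm{FEE}$.* For $\phi\ge0$, let $\mathrm{VCG}_\phi$ choose contracts that maximize
$$R\Big(\sum_ix(o_i)\Big)-\sum_ic_i(o_i)-\phi\cdot\#\{\text{winners}\}.$$
Call the maximum $W(\phi)$, and let $W_{-i}(\phi)$ be the maximum without seller $i$. Winner $i$ is paid $c_i(o_i)+W(\phi)-W_{-i}(\phi)$. The auction $\mathrm{FEE}$ proceeds as follows.

1. Draw $U$ uniformly from $[0,L)$. Let $\lfloor y\rfloor_U$ denote $y$ rounded down to the set $\{0\}\cup\{e^{U+kL}:k\in\mathbb Z\}$.
2. Admit seller $i$ if $\lfloor\mathrm{EF}([n]\setminus\{i,j\})\rfloor_U$ takes the same value $\phi$ for all $j\ne i$.
3. Give each admitted seller her contract and payment from $\mathrm{VCG}_\phi$, run on all $n$ bids. Reject the others.

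*Sampling auctions $\mathrm{FLAT}_\theta$ and $\mathrm{MENU}_\theta$.* Use fair coins to split the sellers into a sample $A'$ and a market $A''$. Stop if $\mathrm{EF}(A')=0$. Otherwise linearize with $G=\theta\,2^{\lfloor\log_2\mathrm{EF}(A')\rfloor}$, and post one of the following menus to $A''$.

- $\mathrm{FLAT}_\theta$: Let $h'_{[k]}$ be the $k$-th largest $h_i$ in $A'$. Choose $k\ge N/3$ to maximize $kh'_{[k]}$, and stop if $|A'|<N/3$. Offer every small contract at margin $h'_{[k]}/2$.
- $\mathrm{MENU}_\theta$: Let $J$ be $A'$ without its $N$ sellers of largest $h_i$, so that $J$ is empty if $|A'|\le N$. Find a menu $\hat p$ that maximizes $m_J$. Offer $\hat p/2$, which is $\hat p$ with every margin halved.

**TLPA$(N,a)$** runs one component chosen at random, with probability proportional to its weight. The weight of $\mathrm{FEE}$ is $L$, and each of the other $3|\Theta|$ components has weight $a$.

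**Lemma 2.** *Every component is truthful and never makes a loss.*

*Proof.* In $\mathrm{RES}_\theta$, the threshold $\tau_i\ge0$ is independent of seller $i$'s bid. No bid gives her more than $\max\{0,s_i-\tau_i\}$, and the truth gives her exactly this amount. The profit is $\tau_i$ or $0$.

In a sampling auction, sellers in $A'$ receive nothing. A seller in $A''$ influences neither the menu nor whether she is reached. The profit is nonnegative by (3).

In $\mathrm{FEE}$, a seller influences neither her admission nor her value of $\phi$, and $\mathrm{VCG}_\phi$ is truthful. Any two admitted sellers $i,j$ use the same $\phi$, since both use $\lfloor\mathrm{EF}([n]\setminus\{i,j\})\rfloor_U$. Let $X$ be the total quantity in $\mathrm{VCG}_\phi$. Dropping winner $i$ from the optimal allocation shows that
$$P_i\le R(X)-R(X-x(o_i))-\phi .$$
For any set $T$ of winners, concavity gives
$$\sum_{i\in T}\big(R(X)-R(X-x(o_i))\big)\le R\Big(\sum_{i\in T}x(o_i)\Big).$$
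So the profit is at least $\phi$ times the number of admitted winners. ∎

### 3.4 Competitive Ratio of TLPA

We use the name of a component for its expected profit. Let $B=\mathrm{EF}([n])$. Let $V_N$ be the largest welfare $R(\sum_i x(o_i))-\sum_i c_i(o_i)$ attainable with at most $N$ winners. The fee auction accounts for this part of the benchmark.

**Lemma 3.** *If $B>0$ and every $s_i\le B/4$, then $L\cdot\mathrm{FEE}\ge V_N-B/\ln N$.*

*Proof.* By Lemma 1, every $\mathrm{EF}([n]\setminus\{i,j\})$ lies in $[B/2,B]$. The variable $\phi=\lfloor B\rfloor_U$ has density $1/(L\phi)$ on $(Be^{-L},B]$. When $\phi\le B/2$, all sellers are admitted with this fee. The profit is then at least $\phi k(\phi)$, where $k(\phi)$ is the number of winners.

The function $W$ is convex, with $W'=-k$ almost everywhere. Therefore
$$L\cdot\mathrm{FEE}\ \ge\int_{Be^{-L}}^{B/2}k(\phi)\,d\phi=W(Be^{-L})-W(B/2).$$
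Here $W(Be^{-L})\ge V_N-NBe^{-L}=V_N-B/\ln N$. Also $W(B/2)=0$, because $k$ winners produce welfare at most $kB/4$. ∎

The next lemma reduces the rest of the benchmark to margins.

**Lemma 4.** *Linearize with target $G$. If $s_i<G/4$ for all $i\in A$, then $\mathrm{EF}(A)\le2G+\max_pm_A(p)$.*

*Proof.* Take an optimal outcome, with total quantity $X$. We claim that at most three sellers have large contracts.

Suppose otherwise. Then $Y$ is finite and $X>2Y$, so $r^*=R(X)/X\le\lambda$ by (2). The concave function $g^*(y)=R(y)-r^*y$ satisfies $g^*\ge g$, $g^*(Y)\ge G/2$ and $g^*(X)=0$. Hence $g^*\ge G/4$ on both $[Y/2,Y]$ and $[Y,X/2]$. The smallest large contract $o_i$ has its quantity in one of these intervals. By IR and Lemma 1,
$$s_i\ge R(x(o_i))-P_i\ge g^*(x(o_i))\ge G/4,$$
which is a contradiction.

By subadditivity, removing the sellers with large contracts loses at most $3G/4$. Since $g\le G$, the remaining profit is at most $G+\sum_i\pi_i$, where $\pi_i=\lambda x(o_i)-P_i$. Let $p$ consist of the remaining pairs $(o_i,\pi_i)$ with $\pi_i\ge0$. Envy-freeness gives $m_i(p)\ge\pi_i$. ∎

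Margins can jump when a menu changes slightly, so we work with utilities. Define
$$f_i(p)=u_i(p/2)-u_i(p)\in[0,h_i].$$
A seller facing $p/2$ can keep her choice from $p$, and a seller facing $p$ can keep her choice from $p/2$. These two comparisons give
$$\tfrac12m_i(p)\ \le\ f_i(p)\ \le\ m_i(p/2). \tag{4}$$

We need one result from empirical process theory. A class $\mathcal U$ of functions *$\tau$-shatters* a set $S$ if there are levels $(\ell_i)_{i\in S}$ with the following property. For every $S'\subseteq S$, some $u\in\mathcal U$ has $u(i)\ge\ell_i+\tau$ on $S'$ and $u(i)\le\ell_i$ on $S\setminus S'$. Let $\mathrm{vc}(\tau)$ be the largest size of a $\tau$-shattered set.

**Fact** (Mendelson and Vershynin [20, Theorem 1]). *There are absolute constants $K,\kappa>0$ such that, for every probability measure $\mu$ and $0<\varepsilon<1$, a class of functions bounded by $1$ can be covered by $(2/\varepsilon)^{K\,\mathrm{vc}(\kappa\varepsilon)}$ balls of radius $\varepsilon$ in $L_2(\mu)$.*

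Define
$$\eta(M)=\min\Big\{1,\ \inf_{0<\gamma\le1}\Big(\gamma+\frac1\gamma\sqrt{\frac{w(\gamma)}M}\Big)\Big\},\qquad \Psi=\sum_{j:\,2^j\ge N}\eta(2^j).$$

**Lemma 5.** *Let $A$ be a set of at most $M$ sellers, each with $h_i\le H$. For independent uniform signs $\sigma_i$ and an absolute constant $C_1$,*
$$\mathbb E\,\sup_p\Big|\sum_{i\in A}\sigma_iu_i(p)\Big|\le C_1HM\,\eta(M).$$

*Proof.* The bound $HM$ is trivial. Assume $H>0$ and fix $\gamma$. Consider the class of functions $i\mapsto u_i(p)/H$ on $A$. We claim that
$$\mathrm{vc}(2\gamma)\le\lceil1/\gamma\rceil\,w(\gamma). \tag{5}$$

Let $S$ be $2\gamma$-shattered, with levels $\ell_i/H$. Utilities are nonnegative, so $\ell_i\ge0$. For each $i\in S$, take the menu that corresponds to the subset $\{i\}$. Let $(o_i,\pi_i)$ be the entry that $i$ chooses from it. Then $0\le\pi_i\le H$, and
$$t_i(o_i)-\pi_i\ge\ell_i+2\gamma H,\qquad t_i(o_j)-\pi_j\le\ell_i\quad(j\ne i).$$
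Cut $[0,H]$ into $\lceil1/\gamma\rceil$ intervals of length at most $\gamma H$. If $i\ne j$ and $\pi_i,\pi_j$ lie in the same interval, then $t_i(o_i)\ge t_i(o_j)+\gamma H$. We also have $t_i(o_i)\ge\gamma H>0$. Since $h_i\le H$, the pairs $(c_i,o_i)$ belonging to one interval are $\gamma$-separated. This proves (5).

Put $\varepsilon=2\gamma/\kappa$. If $\varepsilon\ge1$, the trivial bound is $O(\gamma HM)$. Otherwise, apply the Fact to the uniform measure on $A$. It gives a cover whose size has logarithm $O(w(\gamma)/\gamma^2)$.

Replacing a function by the centre of its ball changes the signed sum by at most $\varepsilon M$. The centres have Euclidean norm at most $2\sqrt M$. By the standard maximal inequality for finitely many Rademacher sums, the expected maximum over the centres is $O(\sqrt{Mw(\gamma)}/\gamma)$. Multiply by $H$ and take the infimum over $\gamma$. ∎

**Lemma 6.** *Suppose $\Psi<\infty$. There is an absolute constant $C\ge1$ such that, on every input,*
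$$L\cdot\mathrm{FEE}+C(1+\Psi)\,\Pi\ \ge\ \Big(1-\frac2{\ln N}\Big)\mathrm{EF}^{(2)},$$
*where $\Pi=\sum_{\theta\in\Theta}(\mathrm{RES}_\theta+\mathrm{FLAT}_\theta+\mathrm{MENU}_\theta)$.*

*Proof.* Assume $B>0$. Let seller $1$ have the largest stand-alone surplus, and put $B_1=\mathrm{EF}([n]\setminus\{1\})$. If $s_1>B_1/4$, then $\mathrm{RES}_{1/4}\ge B_1/4\ge\mathrm{EF}^{(2)}/8$, which suffices. So assume $s_1\le B_1/4$. Then Lemma 3 applies.

Put $\Delta=B-V_N\le B$. If $\Delta\le B/\ln N$, Lemma 3 alone gives the claim. So assume $\Delta>B/\ln N$. By Lemma 3, it remains to prove
$$\Pi=\Omega\big(\Delta/(1+\Psi)\big). \tag{6}$$

Suppose $s_1>\Delta/32$. The power of two $\theta$ with $s_1/2<\theta B_1\le s_1$ belongs to $\Theta$, and $\mathrm{RES}_\theta\ge\Delta/64$. From now on, assume $s_1\le\Delta/32$.

*Step 1: fixing the target.* Let $G$ be the power of two in $(\Delta/8,\Delta/4]$, and linearize with $G$. This choice does not depend on the random split. Since $\Pi$ is a sum of expectations, we may use one split for all the sampling auctions. Whenever $\mathrm{EF}(A')\ge B/2$, some $\theta\in\Theta$ produces exactly this target $G$.

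Call an event *symmetric* if it is invariant under exchanging $A'$ and $A''$. By subadditivity, at least one side has $\mathrm{EF}\ge B/2$. So if a symmetric event has probability at least $1/2$, then with probability at least $1/4$ it occurs together with $\mathrm{EF}(A')\ge B/2$.

Rank all sellers so that $h_{[1]}\ge h_{[2]}\ge\cdots$. Let $T$ consist of the first $N$ sellers, and let $I$ be the rest. IR gives $\mathrm{EF}(T)\le V_N$, so $\mathrm{EF}(I)\ge\Delta$. In particular, $n>N$. Since every $s_i<G/4$, Lemma 4 gives a menu $p^*$ with
$$m_I(p^*)\ge\Delta-2G\ge\Delta/2 .$$
Put
$$\Phi=\max_{N\le k\le n}kh_{[k]},\qquad \Phi_0=\frac{\Delta}{16(1+10C_1\Psi)}.$$

*Step 2: the case $\Phi\ge\Phi_0$.* Consider the symmetric event that, for every $k$ with $N/3\le k\le n$, each side contains at least $k/3$ of the first $k$ sellers. By Hoeffding's inequality, it fails with probability at most $\sum_{k\ge86}2e^{-k/18}<1/2$.

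On this event, the flat auction with target $G$ selects an index $k'\ge N/3$ with $k'h'_{[k']}\ge\Phi/3$. The $k'$-th seller of the sample has overall rank at least $k'$. Hence at least $k'/3$ sellers in $A''$ have $h_i\ge h'_{[k']}$, and each of them accepts the margin $h'_{[k']}/2$. By (3) and Step 1,
$$\Pi\ge\tfrac14\min\{G/4,\ \Phi/18\}.$$
This proves (6) in this case.

*Step 3: the case $\Phi<\Phi_0$.* Let $\sigma_i=\pm1$ indicate the side of seller $i$, and put $Z=\sup_p|\sum_{i\in I}\sigma_iu_i(p)|$.

Divide $I$ into the blocks of ranks $(2^j,2^{j+1}]$, where $2^j\ge N$. Such a block has at most $2^j$ sellers, each with $h_i\le\Phi/2^j$. Summing Lemma 5 over the blocks gives $\mathbb EZ\le C_1\Psi\Phi$. So the symmetric event $Z\le2C_1\Psi\Phi$ has probability at least $1/2$.

Write $I'=I\cap A'$, $I''=I\cap A''$ and $f_A=\sum_{i\in A}f_i$. For every menu $p$,
$$|f_{I'}(p)-f_{I''}(p)|\le2Z .$$
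By (4), $f_I(p^*)\ge\Delta/4$, and so $f_{I'}(p^*)\ge\Delta/8-Z$.

Consider the menu auction with target $G$. Its trimmed sample $J$ is a subset of $I'$. It omits at most $N$ members of $I'$, each with $f_i\le h_i\le\Phi/N$. By the optimality of $\hat p$ and (4),
$$m_J(\hat p)\ge m_J(p^*/2)\ge f_J(p^*)\ge\Delta/8-Z-\Phi .$$
Applying (4) twice more gives
$$m_{A''}(\hat p/2)\ \ge\ f_{I''}(\hat p)\ \ge\ f_{I'}(\hat p)-2Z\ \ge\ \tfrac12m_J(\hat p)-2Z\ \ge\ \frac\Delta{16}-\frac{\Phi+5Z}2 .$$
On the event above, the right side is at least $\Delta/32$. Since $G/4>\Delta/32$, inequality (3) and Step 1 give $\Pi\ge\Delta/128$. This proves (6). ∎

**Proof of Theorem 2.** Truthfulness and the absence of losses follow from Lemma 2.

(a) Use TLPA$(256,1)$. Its total weight is a constant, so by Lemma 6 its ratio is $O(1+\Psi)$. It remains to bound $\Psi$.

Let $\gamma_j$ be the length of the interval $\{\gamma\in(0,1]:w(\gamma)>2^{j/2}\}$. Taking $\gamma=\gamma_j+2^{-j/8}$ in the definition of $\eta$ gives
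$$\eta(2^j)\le\gamma_j+2\cdot2^{-j/8}.$$
If this $\gamma$ exceeds $1$, the same bound follows from $\eta\le1$. Finally, $\sum_{j\ge1}\gamma_j\le2\int_0^1\log_2w(\gamma)\,d\gamma$.

(b) Let $N$ be the least power of two that is at least $\max\{d,256\}$. For $M\ge N$, taking $\gamma=(d/M)^{1/5}$ gives $\eta(M)\le2(d/M)^{1/5}$. Hence $\Psi\le16$. By Lemma 6, TLPA$(N,17C)$ has ratio at most
$$\frac{L+51C|\Theta|}{1-2/\ln N}=\ln d+O(\ln\ln d).\qquad∎$$

### 3.5 Forward Auctions

Setting $R\equiv0$ and $c_i=-v_i$ turns the model into the sale of digital goods to bidders with valuations $v_i$. Then $\mathrm{EF}$ is the revenue of the best anonymous price list.

**Corollary 1.** *The following hold against $\mathrm{EF}^{(2)}$.*

*(a) Suppose a digital good has finitely many partially ordered versions, and the largest antichain has size $k$. For arbitrary nonnegative monotone valuations, the optimal ratio is $(1+o(1))\ln k$ as $k\to\infty$. For totally ordered versions, it is bounded by an absolute constant.*

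*(b) For $m$ digital goods and additive bidders, with all lotteries as contracts, the optimal ratio is $\Theta(m)$.*

*Proof.* Both domains are closed under scaling, so Theorems 1 and 2 apply.

(a) The contracts of a separated family form an antichain. Conversely, for an antichain $o_1,\dots,o_k$, the valuations $v_i(o)=\mathbf 1[o\succeq o_i]$ give a $1$-separated family. Thus $w\equiv k$.

(b) Here $O=[0,1]^m$ and $h_i=\|v_i\|_1$. The contracts of a $\gamma$-separated family are at $\ell_\infty$-distance at least $\gamma$ from each other. So $w(\gamma)\le(1+1/\gamma)^m$, and the integral in Theorem 2 is $O(m)$. By the Gilbert–Varshamov bound, there are $e^{\Omega(m)}$ nonempty subsets of equal size, any two of which share at most three quarters of their elements. Their indicator vectors, used as both valuations and contracts, are $1/4$-separated. ∎

## 4 Sellers with Strategic Capacities

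### 4.1 Setup

Seller $i$ now has a private unit cost $v_i\ge0$ and a private integer capacity $q_i\in[q_{\min},q_{\max}]$. Put $\rho=q_{\max}/q_{\min}$. As in [17, 22], she can understate her capacity but cannot overstate it.

A contract $(q,x)$ asks a seller of capacity at least $q$ to deliver $x\le q$ units, where $q\in[q_{\min},q_{\max}]$ is an integer. Its cost is $v_ix$ if $q\le q_i$, and is infinite otherwise. The quantity $x$ may range over the integers or over the reals.

Here $\mathrm{EF}\ge\mathcal F$, because a single price is a tariff. The gap is unbounded even when $\rho<2$.

**Example 1.** Let $R(y)=y$ and $K\ge2$. For $j=1,\dots,K$, take $2^j$ sellers with capacity $K+j$ and unit cost $1-2^{-j}$. Buying every seller's full capacity at cost is envy-free, since larger sellers are more expensive. This gives $\mathrm{EF}^{(2)}\ge K^2$. No single price earns more than $4K$.

The benchmark $\mathcal F^{(2)}$ of [22] requires only that two sellers be used. It can therefore exceed $\mathrm{EF}^{(2)}$ when one seller supplies almost everything. However, removing one seller leaves at least a $1/(1+\rho)$ fraction of its quantity available at the same price. Hence $\mathcal F^{(2)}\le\frac{1+\rho}2\mathrm{EF}^{(2)}$. So the next theorem also gives a ratio against $\mathcal F^{(2)}$ that depends only on $\rho$, for every concave $R$.

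### 4.2 Optimal Competitive Ratio

**Theorem 3.** *For every concave $R$ and every $\rho\ge1$, TLPA$(256,1)$ is $O(\ln\ln(16\rho))$-competitive. As $\rho\to\infty$, there is a truthful auction with ratio $\ln\ln\rho+O(\ln\ln\ln\rho)$. For $R(y)=y$, every truthful auction has ratio at least $\ln\ln\rho-O(\ln\ln\ln\rho)$ for some number of sellers.*

*Proof.* Sort a $\gamma$-separated family by capacity. Let $x_i$ be the quantity of $o_i$, and put $x_0=0$. Let $y_i\ge x_i$ be the largest quantity that seller $i$ can deliver within $O_z$. Then $\lambda>v_i$ and $h_i=(\lambda-v_i)y_i$. The numbers $y_i$ are non-decreasing and lie within a factor $\rho$ of each other.

Seller $i$ can fulfil $o_{i-1}$, so separation gives
$$x_i\ge x_{i-1}+\gamma y_i .$$
Thus fewer than $2/\gamma$ sellers have $y_i$ in any one interval $[y,2y)$. It follows that $w(\gamma)\le2(1+\log_2\rho)/\gamma$, and Theorem 2 gives both upper bounds.

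For the lower bound, put $K=\lceil\ln\ln\rho\rceil$. Take sellers with zero cost and capacities $q_{\min}K^j$, for $0\le j\le\log_K\rho$. Pair each with the contract for her full capacity. These pairs are $(1-1/K)$-separated, and the domain is closed under scaling. Theorem 1 gives a ratio of at least
$$(1-1/K)(\ln\ln\rho-\ln\ln K-1)\ \ge\ \ln\ln\rho-\ln\ln K-2 .\qquad∎$$

### 4.3 Comparison with the Optimal Bayesian Auction

Let the good be divisible, and let the types be i.i.d. from a prior with finite support. Cost and capacity may be arbitrarily correlated within a type. Let $\mathrm{OPT}$ be the optimal expected profit of a Bayesian incentive compatible, interim IR mechanism. Say that the prior has *no dominant seller* if $\mathrm{OPT}>0$ and every type in its support has stand-alone surplus at most $\mathrm{OPT}/16$.

**Theorem 4.** *For every concave $R$ and every such prior with no dominant seller, TLPA$(256,1)$ earns $\Omega(\mathrm{OPT}/\ln\ln(16\rho))$. Conversely, let $R(y)=y$ and let $\rho$ be large. There is an $n$ such that every truthful auction for $n$ sellers earns $O(\mathrm{OPT}/\ln\ln\rho)$ on some prior with no dominant seller.*

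*Proof. Upper bound.* By Theorem 3, it suffices to show that $\mathbb E[\mathrm{EF}^{(2)}]\ge\mathrm{OPT}/32$.

Make an optimal mechanism symmetric by relabelling the sellers at random. Let $\bar x(b)$ and $\bar P(b)$ be the interim quantity and payment of type $b=(v,q)$. Linearize with $G=\mathrm{OPT}/2$, and put $\pi(b)=\lambda\bar x(b)-\bar P(b)$. Since $R(y)\le G+\lambda y$, we have $n\,\mathbb E\,\pi(b)\ge\mathrm{OPT}/2$.

If $\pi(b)>0$, interim IR gives $\lambda>v$. Then $\bar x(b)\le Y/2$. Otherwise this type could deliver $Y/2$ units, and its stand-alone surplus would be at least $g(Y/2)\ge\mathrm{OPT}/8$.

So the entries $((q,\bar x(b)),\pi(b))$ with $\pi(b)>0$ form a menu $p$. Incentive compatibility gives $m_i(p)\ge\pi(b_i)$. The variables $m_i(p)$ are independent and lie in $[0,\mathrm{OPT}/16]$, because $m_i(p)\le h_i\le s_i$. Their sum has mean $\mu\ge\mathrm{OPT}/2$ and variance at most $\mu\,\mathrm{OPT}/16$.

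By Chebyshev's inequality, the sum is at least $\mathrm{OPT}/4$ with probability at least $1/2$. In that case, (3) shows that posting $p$ gives an envy-free outcome with profit at least $\mathrm{OPT}/8$. Lemma 1 then gives $\mathrm{EF}^{(2)}\ge\mathrm{OPT}/16$.

*Lower bound.* Put $n=\lfloor\sqrt{\log_2\rho}\rfloor$ and $d=n^2$. Let $a_1,\dots,a_d$ be a uniformly random permutation of the numbers $\min\{n,d/j\}$, for $j=1,\dots,d$. Type $j$ has capacity $q_j=2^jq_{\min}$ and unit cost $1-a_j/(nq_j)$. Measured in units of $1/n$, its stand-alone surplus is $a_j\le n$. The prior is uniform on these $d$ types.

Offer each full-capacity contract $(q_j,q_j)$ at margin $a_j/2$. Every type prefers its own entry. So for every permutation,
$$\mathrm{OPT}\ge\frac n{2d}\sum_ja_j\ge\frac{n\ln n}2 .$$
In particular, there is no dominant seller once $\ln n\ge32$.

Now fix a truthful auction and a seller. Condition on her capacity and on all the other sellers' types. With probability at most $1/n$, another seller has her capacity. In that case IR bounds the expected profit from her by $n$.

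Otherwise, her surplus is uniform over at least $d/2$ unrevealed entries of the permutation. It is at least $y$ with probability at most $2/y$. A posted price is optimal for one agent with a one-dimensional value [21], so the expected profit from her is at most $2$.

The auction therefore earns at most $3n$ on average over permutations. For some permutation, its ratio is at least $(\ln n)/6=\Omega(\ln\ln\rho)$. ∎

## 5 Sellers with Volume Discounts or Convex Costs

### 5.1 Setup

Contracts are now plain quantities, $O=\{1,\dots,Q\}$, and costs are nonnegative.

A seller with capacity $q$ has *volume discounts* if her average cost $c(x)/x$ is finite and non-increasing for $1\le x\le q$, and her cost is infinite beyond $q$. This covers concave costs, setup costs and all-units discounts.

For comparison, a seller has *convex costs* if $c:\{0,\dots,Q\}\to[0,\infty]$ is convex with $c(0)=0$.

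### 5.2 Optimal Competitive Ratio

**Theorem 5.** *The following upper bounds hold for every concave $R$. The lower bounds hold for $R(y)=y$ and a suitable number of sellers.*

*(a) With volume discounts and one common capacity, TLPA$(256,1)$ is $O(1)$-competitive, independently of $Q$.*

*(b) With volume discounts and private capacities from a known set of $k\ge16$ values, the optimal ratio lies between $\ln k-1$ and $\ln k+O(\ln\ln k)$.*

*(c) With convex costs, the optimal ratio is $\ln\ln Q\pm O(\ln\ln\ln Q)$ as $Q\to\infty$.*

*Proof.* All three domains are closed under scaling when $r=1$.

With volume discounts, $t_i(x)=x(\lambda-c_i(x)/x)$. Once this function is positive, it is non-decreasing up to the capacity. So a separated family cannot contain two sellers with the same capacity, since the one with the smaller contract would weakly prefer the larger. Thus $w(\gamma)\le k$, with $k=1$ in case (a). Theorem 2 gives the upper bounds in (a) and (b).

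For the lower bound in (b), take for each possible capacity $q$ the type with $c(x)=q-\frac12$ for $1\le x\le q$. Its surplus is positive only at $x=q$. These types give $k$ pairs that are $1$-separated, and Theorem 1 applies.

For (c), the contracts of a separated family are distinct. Let $x_j<x_i$ be two of them. The function $t_i$ is concave with $t_i(0)=0$, so
$$\frac{x_j}{x_i}\,t_i(x_i)\le t_i(x_j)\le(1-\gamma)\,t_i(x_i).$$
Hence $x_j\le(1-\gamma)x_i$, which gives $w(\gamma)\le(1+\ln Q)/\gamma$. Theorem 2(b) gives the upper bound. The family in the lower bound of Theorem 3, with $q_{\min}=1$ and $\rho=Q$, has convex costs and gives the lower bound. ∎

## 6 Conclusion and Future Work

We have bounded the cost of competing with the best nonlinear tariff in terms of the width of the domain. In the worst case over concave revenue curves, volume discounts alone cost a constant factor. Private capacities alone cost a doubly logarithmic factor, and the two together cost a logarithmic factor.

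Two questions remain. First, the general bounds do not meet on every domain. For linear revenue and domains closed under scaling, a constant ratio exists if $\ln w$ is integrable, and does not exist if $\gamma\ln w(\gamma)$ is unbounded. We do not resolve the range between these conditions. Second, TLPA solves optimal pricing and welfare problems exactly, and its constants are not optimized. It would be useful to obtain the same guarantees in polynomial time for the domains of Sections 4 and 5.
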